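\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathrsfs,hyperref}
\setlist[enumerate]{itemsep=0pt,topsep=2pt,label={\rm(\roman*)}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~|~{#2}\big\}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\sad}{\boldsymbol{\mathcal{S}}}
\newcommand{\TT}{\boldsymbol{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zeroun}{\left]0,1\right[}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
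\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Every Monotonicity-Preserving Operation\\ Is a Limit of Saddle Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
Structured monotone inclusions are assembled from operations that preserve monotonicity, such as addition, linear composition, and parallel sum. We classify these operations. An operation is any rule which turns finitely many strongly monotone Lipschitzian operators and bounded linear operators on a Hilbert space into a maximally monotone operator, and which is compatible with isometric embeddings and Cartesian products. We prove that the operations are exactly the pointwise limits of saddle forms. In a saddle form, weighted copies of the given operators are coupled by a linear monotone operator on a bigger space, and the extra variables are eliminated. On operators that vanish at the origin, a continuous operation without linear arguments equals a single saddle form over a measure space, and it is a limit of finite ones uniformly in the dimension. For convex functions, every operation is a limit of partial minimizations of sums of the given functions, their conjugates, and a convex quadratic. Conjugates are unnecessary if the operation preserves order. These results are nonlinear counterparts of theorems of L\"owner, Kubo--Ando, and Agler.

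\medskip
\noindent{\bfseries MSC:} 47H05, 47A48, 47A64, 49M27, 90C25.

\section{Introduction}

In 1969, Anderson and Duffin introduced the parallel sum of positive matrices \cite{AD}. Building on L\"owner's theorem \cite{Low}, Kubo and Ando then showed that every binary operation on positive operators which obeys a few natural axioms is a mixture of weighted parallel sums \cite{KA}. For nonlinear monotone operators, the list of known operations has kept growing. Besides sums, linear compositions, and parallel sums, it contains the Douglas--Rachford splitting operator \cite{EB}, resolvent averages \cite{BBMW}, resolvent compositions \cite{Com}, integral mixtures \cite{BC2}, and circuit interconnections \cite{CS,QWC}.

B\`ui and Combettes \cite{BC} gathered the first three in one multivariate model. They split this model completely by passing to a \emph{saddle operator} on a bigger space, where the set-valued operators act on separate variables, tied together by a skew linear operator. Their work raises two questions.
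\begin{itemize}
\item Are there monotonicity-preserving operations of an essentially different kind?
\item Is a saddle operator available only for particular operations, or does the preservation of monotonicity force its existence?
\end{itemize}
To answer them, we need a notion of operation that does not refer to any formula.

\begin{problem}\label{prob:1}
Fix finite sets $I$ and $K$ and an integer $d\geq1$. A \emph{system} is a triple $\Sy=(\HH,(A_i)_{i\in I},(L_k)_{k\in K})$, where $\HH$ is a real Hilbert space, each $A_i\colon\HH\to2^\HH$ is maximally monotone, and each $L_k\colon\HH\to\HH$ is linear and bounded. It is \emph{regular} if each $A_i$ is a strongly monotone Lipschitzian operator from $\HH$ to $\HH$. The product $\Sy\times\Sy'$ of two systems acts componentwise on $\HH\oplus\HH'$. A \emph{morphism} from $\Sy$ to $\Sy'$ is a bounded linear operator $U\colon\HH\to\HH'$ such that, for every $i\in I$ and $k\in K$,
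\begin{equation}
(U\times U)(\gra A_i)\subset\gra A_i',\quad UL_k=L_k'U,\quad\text{and}\quad UL_k^*=L_k'^*U.
\end{equation}
An isometric morphism is an \emph{embedding}. An \emph{operation} is a rule $\Phi$ which assigns to every regular system $\Sy$ a maximally monotone operator $\Phi(\Sy)$ on $\HH^d$ and satisfies the following:
\begin{enumerate}[label={\rm[\alph*]}]
\item\label{ax:a} If $U$ is an embedding of $\Sy$ in $\Sy'$, then $(U\times U)(\gra\Phi(\Sy))\subset\gra\Phi(\Sy')$.
\item\label{ax:b} $\Phi(\Sy\times\Sy')=\Phi(\Sy)\times\Phi(\Sy')$.
\end{enumerate}
The task is to describe all operations.
\end{problem}

Axiom~\ref{ax:a} says that the result is unaffected when the system is placed inside a larger one which leaves it invariant. Axiom~\ref{ax:b} says that independent systems are processed independently. Both axioms pass through linear combinations with fixed coefficients, compositions, inverses, integrals, and limits, whether or not the intermediate expressions are monotone. They also hold for the time-one map of the semigroup generated by a monotone operator. We ask that $\Phi$ be defined only on regular systems, so that no qualification condition intervenes. Set-valued arguments are discussed in Section~\ref{sec:4}.

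Our answer to Problem~\ref{prob:1} has three parts.
\begin{enumerate}[label={\rm(\arabic*)}]
\item The operations are exactly the limits of saddle forms (Theorem~\ref{t:1}\ref{t:1i}). Hence, given linear monotone operators and positive weights, the three operations of \cite{BC} generate a dense class.
\item For operations on convex functions the coupling can be taken to be self-adjoint, provided that conjugates are allowed. For order-preserving operations no conjugate is needed (Theorem~\ref{t:1}\ref{t:1ii}--\ref{t:1iii}).
\item When $K=\varnothing$ and the operators vanish at $0$, an operation is continuous if and only if it equals one saddle form over a measure space. It is then a uniform limit of finite saddle forms (Theorem~\ref{t:2}).
\end{enumerate}

The closest earlier results concern linear operators. They include \cite{KA,Low}, Agler's realization theorem \cite{Agl}, and its noncommutative relatives \cite{AM,Pal,PT}, where compatibility with direct sums is also the basic axiom. That theory relies on spectral calculus, holomorphy, or the algebra of linear operators, none of which is available for the operators $A_i$. The characterizations of operations between functions in \cite{GK} use other axioms, such as homogeneity and associativity, and they single out particular operations. In splitting theory, \cite{ACGN,MBG,Ryu} describe the frugal schemes, which are finite formulas that call each operator once. To our knowledge, no classification of operations on nonlinear monotone operators has appeared.

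Our proof has two halves. Section~\ref{sec:2} shows that an operation inherits every inequality of the type $\scal{Nx}{x^*}\geq0$ satisfied by its arguments, for $N$ in a suitable class. This is the main new step. We place two copies of the system at a small angle in a bigger space and extend the operators to that space. The use of two isometries is borrowed from the dilation argument for operator monotone functions \cite{Han}, and the operators $N$ are analogues of the multipliers of Zames and Falb \cite{ZF}. Section~\ref{sec:3} converts the inherited inequalities into a saddle form by adapting Agler's cone separation and lurking isometry argument \cite{Agl}. Section~\ref{sec:4} gives consequences for splitting methods and convex analysis. Technical lemmas are collected in Appendix~\ref{sec:A}.

\medskip
\noindent{\bfseries Notation.}
We follow \cite{Livre}. An operator on $\HH$ acts on $\HH^n$ componentwise. The resolvent and the reflected resolvent of $A$ are $J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$, so that
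\begin{equation}\label{e:minty}
(z,z^*)\in\gra A\quad\Leftrightarrow\quad z-z^*=R_A(z+z^*).
\end{equation}
The map $A\mapsto R_A$ is a bijection from the maximally monotone operators onto the nonexpansive operators, and $R_{A^{-1}}=-R_A$. The operator $A$ is strongly monotone and Lipschitzian on $\HH$ if and only if $R_A$ is $\kappa$-Lipschitzian for some $\kappa\in\zeroun$. In that case $A$ is a gradient if and only if $R_A$ is a gradient. By \eqref{e:minty}, axiom~\ref{ax:a} means that $UJ_{\Phi(\Sy)}=J_{\Phi(\Sy')}U$. The parallel sum is $A\,\square\,B=(A^{-1}+B^{-1})^{-1}$, and $\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex functions on $\HH$.

\section{Saddle forms and multipliers}\label{sec:2}

The saddle operator that \cite{BC} associates with $A+L^*BL$ is
\begin{equation}
(x,y,v^*)\mapsto(L^*v^*,-v^*,y-Lx)+Ax\times By\times\{0\}.
\end{equation}
It is the sum of a linear monotone operator and a diagonal one. We take this structure as a definition and add a multiple of the identity to guarantee maximality.

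\begin{definition}\label{d:1}
A \emph{polynomial} is a real linear combination of words in the symbols $(L_k,L_k^*)_{k\in K}$, the empty word being $\Id$. A \emph{coupling} of order $n$ is a matrix
\begin{equation}
M=\varepsilon\Id+V^*V+W-W^*,
\end{equation}
where $\varepsilon>0$, $V$ and $W$ are matrices of polynomials with $n$ columns, and $W$ is square. It is \emph{symmetric} if $W=0$. A \emph{saddle form} $\Sigma$ consists of a coupling $M$ of order $d+n$ and, for $1\leq j\leq n$, a weight $\mu_j\geq0$, an index $i_j\in I$, and a sign $\sigma_j\in\{-1,1\}$. Given a system $\Sy$, set $B_j=A_{i_j}^{\sigma_j}$, with $\mu_jB_j=0$ if $\mu_j=0$. The \emph{saddle operator} on $\HH^d\oplus\HH^n$ is
\begin{equation}
\sad\colon(x,z)\mapsto M(x,z)+\{0\}\times\mu_1B_1z_1\times\cdots\times\mu_nB_nz_n,
\end{equation}
and the value of $\Sigma$ at $\Sy$ is
\begin{equation}\label{e:Sigma}
\Sigma(\Sy)\colon x\mapsto\menge{x^*\in\HH^d}{(\exists\,z\in\HH^n)\;(x^*,0)\in\sad(x,z)}.
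\end{equation}
The form is \emph{symmetric} if $M$ is, and \emph{direct} if every $\sigma_j$ equals $1$.
\end{definition}

\begin{proposition}\label{p:1}
Let $\Sigma$ be a saddle form and let $\Sy$ be a system.
\begin{enumerate}
\item\label{p:1i} $\Sigma(\Sy)$ is maximally monotone. For $h\in\HH^d$, $J_{\Sigma(\Sy)}h$ is the component $x$ of the unique solution to
\begin{equation}\label{e:res}
(h-x,0)\in\sad(x,z).
\end{equation}
\item\label{p:1ii} $\Sigma(\Sy)=\Lambda^*\circ(\sad\,\square\,N_Z)\circ\Lambda$, where $\Lambda\colon x\mapsto(x,0)$ and $N_Z$ is the normal cone operator of $Z=\{0\}\times\HH^n$.
\item\label{p:1iii} $\Sigma$ satisfies \ref{ax:b}, and it satisfies \ref{ax:a} for every morphism $U$.
\item\label{p:1iv} Suppose that $\Sigma$ is symmetric and that $A_i=\partial f_i$ with $f_i\in\Gamma_0(\HH)$ for every $i\in I$. Set $g_j=f_{i_j}$ if $\sigma_j=1$ and $g_j=f_{i_j}^*$ otherwise. Then $\Sigma(\Sy)=\partial g$, where
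\begin{equation}\label{e:min}
g\colon x\mapsto\min_{z\in\HH^n}\Big(\tfrac12\scal{M(x,z)}{(x,z)}+\sum_{\mu_j>0}\mu_jg_j(z_j)\Big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:1i}: The operator $\sad$ is maximally monotone and strongly monotone, and so is $\sad+\Lambda\Lambda^*$. Hence \eqref{e:res} has a unique solution. By \eqref{e:Sigma}, $\Sigma(\Sy)$ is monotone, and Minty's theorem applies.

\ref{p:1ii}: Since $N_Z^{-1}=N_{Z^\perp}$, we have $\theta\in(\sad\,\square\,N_Z)\zeta$ if and only if $\theta\in Z^\perp\cap\sad(\zeta+Z)$.

\ref{p:1iii}: Both $M$ and the diagonal part of $\sad$ respect products and morphisms.

\ref{p:1iv}: The minimand $F$ is strongly convex and $\sad=\partial F$. Further, $(x^*,0)\in\partial F(x,z)$ if and only if $z$ attains the minimum and $x^*\in\partial g(x)$.
\end{proof}

We shall treat two analogues of Problem~\ref{prob:1} for convex functions at the same time.

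\begin{definition}\label{d:2}
A \emph{gradient system} is a regular system in which each $A_i$ is the gradient of a function $f_i$. A \emph{variational operation} is a rule $\Phi$ which assigns to every gradient system the subdifferential of a function in $\Gamma_0(\HH^d)$ and satisfies \ref{ax:a} and \ref{ax:b} on gradient systems. It is \emph{isotone} if one can assign to each $(\HH,f,(L_k)_{k\in K})$, where $f=(f_i)_{i\in I}$, a function $\Psi(f)\in\Gamma_0(\HH^d)$ with $\partial\Psi(f)=\Phi(\Sy)$ in such a way that the following hold:
\begin{enumerate}[label={\rm[\alph*]},start=3]
\item\label{ax:c} If $U$ is an embedding and $f_i'\circ U=f_i$ for every $i$, then $\Psi(f')\circ U=\Psi(f)$.
\item\label{ax:d} For fixed $\HH$ and $(L_k)_{k\in K}$, if $f_i\leq f_i'$ for every $i$, then $\Psi(f)\leq\Psi(f')$.
\end{enumerate}
\end{definition}

\begin{definition}\label{d:3}
The \emph{commutant} $\CC$ of a system is the algebra of bounded linear operators on $\HH$ which commute with every $L_k$ and every $L_k^*$. A monotone operator $N\in\CC$ is a \emph{multiplier} of an operator $B$ on $\HH$ or on $\HH^d$ if
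\begin{equation}
(\forall(x,x^*)\in\gra B)\quad\scal{Nx}{x^*}\geq0.
\end{equation}
\end{definition}

Monotonicity compares two points of a graph in the given scalar product, whereas a multiplier inequality concerns one point and another bilinear form. The next result shows that a rule which preserves the former must preserve the latter.

\begin{proposition}\label{p:2}
Let $\Sy$ be a system in the domain of $\Phi$ and let $N\in\CC$ be a multiplier of every $A_i$. Suppose that one of the following holds:
\begin{enumerate}
\item\label{p:2i} $\Phi$ is an operation and $N=N^*$.
\item\label{p:2ii} $\Phi$ is a variational operation and $N$ is a multiplier of every $A_i^{-1}$.
\item\label{p:2iii} $\Phi$ is an isotone variational operation.
\end{enumerate}
Then $N$ is a multiplier of $\Phi(\Sy)$.
\end{proposition}

\begin{proof}
We start with a construction common to the three cases. Since $N$ is monotone, $\HH_0=\ker N$ equals $\ker N^*$. This subspace is invariant under every $L_k$ and $L_k^*$. If $c\in\HH_0$ and $s\in\HH$, then $t\scal{Ns}{A_i(c+ts)}\geq0$ for every $t\in\RR$. Dividing by $t$ and letting $t$ tend to $0$ from both sides gives $N^*A_ic=0$. Hence $A_i(\HH_0)\subset\HH_0$, and $\Sy$ restricts to a regular system $\Sy_0$ on $\HH_0$. It is a gradient system if $\Sy$ is.

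Consider the system $\widehat\Sy=\Sy\times\Sy_0$ on $\KK=\HH\oplus\HH_0$, with operators $\widehat A_i$ and $\widehat L_k$. Fix $\delta>0$ and set
\begin{equation}
E\colon\KK\to\HH\colon(s,c)\mapsto s-c\quad\text{and}\quad P=E^*(N+\delta\Id)E.
\end{equation}
Then $P$ lies in the commutant of $\widehat\Sy$. For $v=(s,c)$ and $v'=(s',c')$ in $\KK$,
\begin{equation}\label{e:P}
\scal{Pv}{v'}=\scal{Ns}{s'}+\delta\scal{Ev}{Ev'}.
\end{equation}
Below, $\varepsilon\in\zeroun$ is a small parameter, and $C$ denotes constants which may depend on $\Sy$, $N$, and $\delta$, but not on $\varepsilon$. We have
\begin{equation}\label{e:Pb}
\scal{Pv}{v}\geq\delta\|Ev\|^2,\quad|\scal{Pv}{v'}|\leq C\|Ev\|\,\|Ev'\|,\quad\text{and}\quad\|Pv\|\leq C\|Ev\|.
\end{equation}
Therefore $G=\Id-\varepsilon P$ is nonexpansive for small $\varepsilon$. Set $Q=(\Id-G^*G)^{1/2}$ and define two isometries from $\KK$ to $\KK\oplus\KK$ by
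\begin{equation}
U_1\colon v\mapsto(v,0)\quad\text{and}\quad U_2\colon v\mapsto(Gv,Qv).
\end{equation}
They satisfy
\begin{equation}\label{e:angle}
\scal{U_1v}{U_2v'}=\scal{v}{v'}-\varepsilon\scal{v}{Pv'}.
\end{equation}
Equip $\KK\oplus\KK$ with the linear operators $\widehat L_k\times\widehat L_k$. Since $G$ and $Q$ lie in the commutant of $\widehat\Sy$, both isometries intertwine the linear operators and their adjoints.

Now take $(x,x^*)\in\gra\Phi(\Sy)$ and fix $(c,c^*)\in\gra\Phi(\Sy_0)$. By \ref{ax:b}, the points $\widehat x=(x,c)$ and $\widehat x^*=(x^*,c^*)$ satisfy $(\widehat x,\widehat x^*)\in\gra\Phi(\widehat\Sy)$. It suffices to prove that
\begin{equation}\label{e:goal}
\scal{P\widehat x}{\widehat x^*}\geq0.
\end{equation}
Indeed, by \eqref{e:P} this reads $\scal{Nx}{x^*}+\delta\scal{x-c}{x^*-c^*}\geq0$, and $\delta$ is arbitrary.

\smallskip
\ref{p:2i}\&\ref{p:2ii}: In both cases $N$ is a multiplier of every $A_i$ and every $A_i^{-1}$. We construct a system $\Sy'$ on $\KK\oplus\KK$ in which $U_1$ and $U_2$ are both embeddings of $\widehat\Sy$. Fix $i\in I$ and let $T=R_{\widehat A_i}$. Let $\kappa\in\zeroun$ be a Lipschitz constant of $R_{A_i}$. Then $T$ is $\kappa$-Lipschitzian and $\|ETv\|\leq\kappa\|Ev\|$. For $r\in\left]\kappa,1\right]$, set
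\begin{equation}
\Theta_r(v,v')=r\scal{v}{Pv'}-r^{-1}\scal{Tv}{PTv'}-\big|\scal{Tv}{Pv'}-\scal{v}{PTv'}\big|.
\end{equation}
The pair $(z,z^*)=((v+Tv)/2,(v-Tv)/2)$ lies in $\gra\widehat A_i$. Hence \eqref{e:P} yields
\begin{equation}
\Theta_1(v,v)=4\min\{\scal{Pz}{z^*},\scal{Pz^*}{z}\}\geq4\delta\scal{Ez}{Ez^*}\geq\delta(1-\kappa^2)\|Ev\|^2.
\end{equation}
In view of \eqref{e:Pb}, we can fix $r\in\left]\kappa,1\right[$ and $\gamma>0$, independently of $\varepsilon$, such that $\Theta_r(v,v)\geq\gamma\|Ev\|^2$ for every $v$. Again by \eqref{e:Pb}, $|\Theta_r(v,v')-\Theta_r(v,v)|\leq C\|Ev\|\,\|v-v'\|$. Completing the square gives $\Theta_r(v,v')\geq-C\|v-v'\|^2$. Thus, for small $\varepsilon$,
\begin{equation}\label{e:key}
(\forall v\in\KK)(\forall v'\in\KK)\quad(r-\kappa)\|v-v'\|^2+2\varepsilon\Theta_r(v,v')\geq0.
\end{equation}
Since $I$ is finite, one $\varepsilon$ serves for every $i$.

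In case \ref{p:2i}, \eqref{e:angle} and \eqref{e:key} give
\begin{align}
&r\|U_1v-U_2v'\|^2-r^{-1}\|U_1Tv-U_2Tv'\|^2\nonumber\\
&\quad=r\|v-v'\|^2-r^{-1}\|Tv-Tv'\|^2+2\varepsilon\big(r\scal{v}{Pv'}-r^{-1}\scal{Tv}{PTv'}\big)\geq0.
\end{align}
Hence the rule $U_lv\mapsto U_lTv$, where $l\in\{1,2\}$, is a well-defined $r$-Lipschitzian map on $\ran U_1\cup\ran U_2$. By Lemma~\ref{l:1}\ref{l:1i}, it has an $r$-Lipschitzian extension to $\KK\oplus\KK$, which we take as $R_{A_i'}$. The resulting system $\Sy'$ is regular, and $U_1$ and $U_2$ are embeddings. By \ref{ax:a}, the monotonicity of $\Phi(\Sy')$, \eqref{e:angle}, and $P=P^*$,
\begin{equation}
0\leq\scal{U_1\widehat x-U_2\widehat x}{U_1\widehat x^*-U_2\widehat x^*}=2\varepsilon\scal{P\widehat x}{\widehat x^*}.
\end{equation}

In case \ref{p:2ii}, write $T=\nabla\varphi$. At the point $U_lv$, prescribe the value $\varphi(v)$ and the gradient $U_lTv$. Let $\Gamma_r$ be as in \eqref{e:wells}, and write $\Gamma_r(v,v')$ for its value on the data of $\varphi$ at $v$ and $v'$. Lemma~\ref{l:1}\ref{l:1ii} gives $\Gamma_\kappa(v,v')\geq0$, whence $\Gamma_r(v,v')\geq(r-\kappa)\|v-v'\|^2/4$. This settles the pairs of prescribed triples with the same index $l$. For the other pairs, \eqref{e:angle} gives
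\begin{equation}
\scal{U_1Tv+U_2Tv'}{U_1v-U_2v'}=\scal{Tv+Tv'}{v-v'}+\varepsilon\big(\scal{Tv}{Pv'}-\scal{v}{PTv'}\big).
\end{equation}
Expanding the two squared distances as in case \ref{p:2i}, we find that the value of $\Gamma_r$ on the triples at $U_1v$ and $U_2v'$ is at least $\Gamma_r(v,v')+(\varepsilon/2)\Theta_r(v,v')$. This is nonnegative by \eqref{e:key}. Lemma~\ref{l:1}\ref{l:1ii} therefore provides an interpolating function with an $r$-Lipschitzian gradient, and we take this gradient as $R_{A_i'}$. Then $\Sy'$ is a gradient system, and $U_1$ and $U_2$ are embeddings.

Write $\Phi(\widehat\Sy)=\partial g$ and $\Phi(\Sy')=\partial g'$. By \ref{ax:a}, $\gra\partial g\subset\gra\partial(g'\circ U_l)$, so that $g'\circ U_l$ and $g$ differ by a constant. Since $\Sy_0$ embeds in $\Sy$, the point $(c,c)$ lies in $\dom\partial g$. It is annihilated by $E$, so $U_1$ and $U_2$ agree on it. The two constants are thus equal, that is, $g'\circ U_1=g'\circ U_2$. As $U_1\widehat x^*\in\partial g'(U_1\widehat x)$, we obtain
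\begin{equation}\label{e:sub}
0=g'(U_2\widehat x)-g'(U_1\widehat x)\geq\scal{U_2\widehat x-U_1\widehat x}{U_1\widehat x^*}=-\varepsilon\scal{P\widehat x}{\widehat x^*}.
\end{equation}

\smallskip
\ref{p:2iii}: Set $\widehat f_i\colon(s,c)\mapsto f_i(s)+f_i(c)$, so that $\widehat A_i=\nabla\widehat f_i$. Let $\alpha$ and $\beta$ be strong monotonicity and Lipschitz constants of the operators $A_i$. Define $f_i'\colon(v_1,v_2)\mapsto\widehat f_i(v_1)+\varepsilon\|v_2\|^2/2$ on $\KK\oplus\KK$. Decompose a point of this space as $y=U_2v+w$, where $w=(w_1,w_2)\perp\ran U_2$, and set $v^*=\widehat A_iv$. The descent lemma gives
\begin{equation}
f_i'(y)\leq\widehat f_i(v)-\varepsilon\scal{Pv}{v^*}+\scal{w_1}{v^*}+\beta\big(\varepsilon^2\|Pv\|^2+\|w\|^2\big)+\varepsilon\big(\|Qv\|^2+\|w\|^2\big).
\end{equation}
By \eqref{e:P}, $\scal{Pv}{v^*}\geq\delta\alpha\|Ev\|^2$. Next, $\|Qv\|^2\leq2\varepsilon\scal{Pv}{v}\leq C\varepsilon\|Ev\|^2$. Finally, since $\|Ev^*\|\leq\beta\|Ev\|$,
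\begin{equation}
\scal{w_1}{v^*}=\scal{w}{U_1v^*-U_2v^*}\leq\|w\|\sqrt{2\varepsilon\scal{Pv^*}{v^*}}\leq\tfrac12\varepsilon\delta\alpha\|Ev\|^2+C\|w\|^2.
\end{equation}
Consequently, there is $C>0$ such that, for small $\varepsilon$, $f_i'$ is majorized by $f_i''\colon U_2v+w\mapsto\widehat f_i(v)+C\|w\|^2$. The families $f'$ and $f''$ define gradient systems, in which $\widehat\Sy$ is embedded by $U_1$ and $U_2$, respectively, with the same function values. Set $g'=\Psi(f')$. By \ref{ax:c} and \ref{ax:d},
\begin{equation}
g'(U_2\widehat x)\leq\Psi(f'')(U_2\widehat x)=\Psi(\widehat f)(\widehat x)=g'(U_1\widehat x).
\end{equation}
Since $U_1\widehat x^*\in\partial g'(U_1\widehat x)$ by \ref{ax:a}, the subgradient inequality used in \eqref{e:sub} yields \eqref{e:goal}.
\end{proof}

\section{Classification of the operations}\label{sec:3}

We say that a rule $\Phi$ is a \emph{limit} of a class of saddle forms if, for every finite family $(\Sy_l)$ of systems in its domain, all points $h_l\in\HH_l^d$, and every $\eta>0$, the class contains one form $\Sigma$ such that
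\begin{equation}\label{e:lim}
\max_l\|J_{\Phi(\Sy_l)}h_l-J_{\Sigma(\Sy_l)}h_l\|\leq\eta.
\end{equation}
Since resolvents are nonexpansive, the points $h_l$ may be replaced by compact sets. Recall that pointwise convergence of resolvents is the usual graph convergence of maximally monotone operators.

\begin{theorem}\label{t:1}
The following hold:
\begin{enumerate}
\item\label{t:1i} A rule which assigns to every regular system a maximally monotone operator on $\HH^d$ is an operation if and only if it is a limit of direct saddle forms.
\item\label{t:1ii} A rule which assigns to every gradient system the subdifferential of a function in $\Gamma_0(\HH^d)$ is a variational operation if and only if it is a limit of symmetric saddle forms.
\item\label{t:1iii} Every isotone variational operation is a limit of direct symmetric saddle forms.
\end{enumerate}
In each case the weights can be taken to be strictly positive.
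\end{theorem}

\begin{proof}
In terms of resolvents, each instance of \ref{ax:a} or \ref{ax:b} is a linear identity involving at most three systems and three points. By Proposition~\ref{p:1}\ref{p:1iii}, these identities hold for saddle forms, and hence for their limits.

Conversely, let $\Phi$ be an operation of one of the three kinds. Since $\Phi$ and all saddle forms satisfy \ref{ax:b}, passing to the product of the systems $\Sy_l$ reduces \eqref{e:lim} to one system $\Sy$ and one point $h$. Set $x=J_{\Phi(\Sy)}h$ and $x^*=h-x$. Let $\mathscr B=\{A_i\}_{i\in I}$ in cases \ref{t:1i} and \ref{t:1iii}, and $\mathscr B=\{A_i,A_i^{-1}\}_{i\in I}$ in case \ref{t:1ii}. Let $\mathscr N$ be the set of monotone operators in $\CC$, further required to be self-adjoint in case \ref{t:1i}.

The dual of the space of trace class operators on $\HH$ is the space of bounded linear operators. We write rank-one operators as $a\otimes b$, with the convention that the pairing of $a\otimes b$ with $N$ is $\scal{Na}{b}$. Let $\mathscr K_0$ be the convex cone generated by the elements
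\begin{equation}
a\otimes a,\quad\pm(L_ka\otimes b-a\otimes L_k^*b),\quad\pm(L_k^*a\otimes b-a\otimes L_kb)\qquad(a,b\in\HH,\;k\in K),
\end{equation}
together with $\pm(a\otimes b-b\otimes a)$ in case \ref{t:1i}. Its dual cone is $\mathscr N$. Let $\mathscr K$ be the convex cone generated by $\mathscr K_0$ and the elements $z\otimes Bz$, where $z\in\HH$ and $B\in\mathscr B$. Its dual cone consists of those $N\in\mathscr N$ which are multipliers of every $B\in\mathscr B$. By Proposition~\ref{p:2}, each of them satisfies $\scal{Nx}{x^*}\geq0$. The Hahn--Banach theorem thus places $\sum_{l=1}^dx_l\otimes x_l^*$ in the trace norm closure of $\mathscr K$.

Fix $\eta>0$. There exist $n\in\NN$, weights $\mu_j>0$, operators $B_j\in\mathscr B$, points $z_j\in\HH$, and a finite-rank operator $F$ of trace norm at most $\eta^2$ such that
\begin{equation}\label{e:cert}
\sum_{l=1}^dx_l\otimes x_l^*-\sum_{j=1}^n\mu_jz_j\otimes B_jz_j+F\in\mathscr K_0.
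\end{equation}
The singular value decomposition gives $F=\sum_{l=1}^me_l\otimes e_l'$, where $e$ and $e'$ have norm at most $\eta$ in $\HH^m$. In $\HH^{d+n}$, set
\begin{equation}
\zeta=\big(x,(\sqrt{\mu_j}\,z_j)_j\big)\quad\text{and}\quad\theta=\big(x^*,(-\sqrt{\mu_j}\,B_jz_j)_j\big).
\end{equation}
By \eqref{e:cert}, $\scal{N\zeta}{\theta}+\scal{Ne}{e'}\geq0$ for every $N\in\mathscr N$. Lemma~\ref{l:2} provides a coupling $M$, symmetric in cases \ref{t:1ii} and \ref{t:1iii}, and a point $\zeta'$ such that
\begin{equation}\label{e:near}
\|\zeta'-\zeta\|\leq2\eta\quad\text{and}\quad\|M\zeta'-\theta\|\leq3\eta.
\end{equation}

Choose $0<\alpha\leq1\leq\beta$ such that the members of $\mathscr B$ are $\alpha$-strongly monotone and $\beta$-Lipschitzian. These constants do not depend on $\eta$, and they are also valid for
\begin{equation}
\boldsymbol B\colon(y,w)\mapsto\big(y-h,(\sqrt{\mu_j}\,B_j(w_j/\sqrt{\mu_j}))_j\big).
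\end{equation}
Since $\boldsymbol B\zeta=-\theta$, \eqref{e:near} gives $\|(M+\boldsymbol B)\zeta'\|\leq(3+2\beta)\eta$. The unique zero $\overline\zeta$ of $M+\boldsymbol B$ therefore satisfies
\begin{equation}\label{e:err}
\|\overline\zeta-\zeta\|\leq2\eta+(3+2\beta)\eta/\alpha.
\end{equation}
Set $\Delta=\diag(1,\ldots,1,\sqrt{\mu_1},\ldots,\sqrt{\mu_n})$. Then $\Delta M\Delta$ is a coupling, symmetric if $M$ is. Together with the weights $\mu_j$ and the operators $B_j$, it defines a saddle form $\Sigma$ of the required kind. The point $\Delta^{-1}\overline\zeta$ solves \eqref{e:res}, so the $\HH^d$-component of $\overline\zeta$ is $J_{\Sigma(\Sy)}h$. That of $\zeta$ is $J_{\Phi(\Sy)}h$. Since $\eta$ is arbitrary, \eqref{e:err} completes the proof.
\end{proof}

In Theorem~\ref{t:1} the form depends on the finite family of systems. Under a continuity assumption this dependence can be removed. For the rest of this section, $K=\varnothing$. A regular system is \emph{normalized} if $A_i0=0$ for every $i\in I$.

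\begin{definition}\label{d:4}
A rule $\Phi$ is \emph{continuous} if $J_{\Phi(\Sy_n)}\to J_{\Phi(\Sy)}$ pointwise whenever $(\Sy_n)_{n\in\NN}$ and $\Sy$ are normalized systems in its domain, on the same space, whose reflected resolvents share a Lipschitz constant $\kappa<1$ and satisfy $R_{A_{i,n}}\to R_{A_i}$ pointwise for every $i\in I$.
\end{definition}

\begin{definition}\label{d:5}
An \emph{integral saddle form} $\Sigma$ consists of a measure space $(\Omega,\mu)$, a measurable partition $(\Omega_{i,\sigma})_{i\in I,\sigma=\pm1}$ of $\Omega$, and a maximally monotone linear relation $M$ on $\RR^d\oplus L^2(\mu)$. Set $D=R_M$. Given a normalized system $\Sy$, we let $D$ act on $\HH^d\oplus L^2(\mu;\HH)$ as $D\otimes\Id$, and $M$ as the corresponding relation. Let $\boldsymbol A$ act pointwise on $L^2(\mu;\HH)$, by $A_i^\sigma$ on $\Omega_{i,\sigma}$. Then
\begin{equation}
\Sigma(\Sy)\colon x\mapsto\menge{x^*\in\HH^d}{(\exists\,z\in L^2(\mu;\HH))\;(x^*,0)\in M(x,z)+(0,\boldsymbol Az)}.
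\end{equation}
The form is \emph{symmetric} if $D=D^*$, and \emph{direct} if the sets $\Omega_{i,-1}$ are empty.
\end{definition}

Let $\kappa<1$ be a Lipschitz constant of the operators $R_{A_i}$, and set $\TT=R_{\boldsymbol A}$. By the contraction principle, for every $h\in\HH^d$ the equation
\begin{equation}\label{e:fix}
(y,a)=D(h,\TT a)
\end{equation}
has a unique solution, and $\|a\|\leq\|h\|/(1-\kappa)$. Taking $a=z+\boldsymbol Az$ in \eqref{e:minty} shows that $\Sigma(\Sy)$ is maximally monotone, with $R_{\Sigma(\Sy)}h=y$. It follows from \eqref{e:fix} that $\Sigma$ satisfies \ref{ax:a} and \ref{ax:b} on normalized systems. It is also continuous: replacing $\TT$ by $\TT_n$ moves the solution by at most $\|\TT_na-\TT a\|/(1-\kappa)$, which tends to $0$ by dominated convergence.

A saddle form with strictly positive weights is an integral form on a finite set, with relation $\diag(1,\ldots,1,\mu_1,\ldots,\mu_n)^{-1}M$. Conversely, an integral form on finitely many atoms of finite positive measure is a saddle form if $\|D\|<1$.

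\begin{theorem}\label{t:2}
Suppose that $K=\varnothing$ and let $\Phi$ be an operation. The following are equivalent:
\begin{enumerate}
\item\label{t:2i} $\Phi$ is continuous.
\item\label{t:2ii} There is a direct integral saddle form $\Sigma$ such that $\Phi(\Sy)=\Sigma(\Sy)$ for every normalized system $\Sy$.
\item\label{t:2iii} There is a sequence $(\Sigma_n)_{n\geq1}$ of direct saddle forms with strictly positive weights such that, for every $\kappa\in\zeroun$, every normalized system $\Sy$ with $\kappa$-Lipschitzian reflected resolvents, and every $h\in\HH^d$,
\begin{equation}\label{e:unif}
\|J_{\Phi(\Sy)}h-J_{\Sigma_n(\Sy)}h\|\leq\Big(\kappa^n+\frac{2}{n(1-\kappa)}\Big)\frac{\|h\|}{1-\kappa}.
\end{equation}
\end{enumerate}
The same holds for variational operations and gradient systems, with ``symmetric'' in place of ``direct''.
\end{theorem}

\begin{proof}
\ref{t:2i}$\Rightarrow$\ref{t:2ii}: Consider the directed set of all $\lambda=(\mathscr F,n)$, where $n\geq1$ and $\mathscr F$ is a finite set of pairs $(\Sy,h)$ with $\Sy$ a system on some $\RR^m$ in the domain of $\Phi$. Theorem~\ref{t:1} gives a form $\Sigma_\lambda$ whose resolvents are within $1/n$ of those of $\Phi$ on $\mathscr F$. View it as an integral form, with data $(\Omega_\lambda,\mu_\lambda,D_\lambda)$. Let $\mathscr U$ be an ultrafilter containing the tails of the directed set.

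Apply Lemma~\ref{l:3} to each part $(i,\sigma)$ of the partitions and take the disjoint union. This gives a partitioned measure space $(\Omega,\mu)$ and an isometry $\iota$ from $L^2(\mu)$ into the ultraproduct of the spaces $L^2(\mu_\lambda)$. The nonexpansive operator
\begin{equation}
D=(\Id\oplus\iota)^*[D_\lambda](\Id\oplus\iota)
\end{equation}
defines an integral form $\Sigma$, which is direct or symmetric if the forms $\Sigma_\lambda$ are.

First let $\HH$ be finite-dimensional, and suppose that each $R_{A_i}$ has compact support in $\HH\smallsetminus\{0\}$. Fix $h$, and let $(y_\lambda,a_\lambda)$ solve \eqref{e:fix} for $\Sigma_\lambda$. The family $(a_\lambda)$ is bounded, and $y=\lim_{\mathscr U}y_\lambda$ equals $R_{\Phi(\Sy)}h$. Set $a=\iota^*[a_\lambda]$. Lemma~\ref{l:3} gives $[\TT a_\lambda]=\iota(\TT a)$, and therefore $(y,a)=D(h,\TT a)$. Hence $\Phi(\Sy)=\Sigma(\Sy)$.

Now let $\Sy$ be any normalized system, fix $h$, and write $T_i=R_{A_i}$. The components of $h$ lie in a separable closed subspace invariant under every $T_i$. By \ref{ax:a}, we may thus assume that $\HH$ is separable. Let $(P_n)$ be the projectors onto increasing finite-dimensional subspaces which contain the components of $h$ and have dense union. Let $\chi\colon\RR\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $0$. Set $\chi_n(s)=\chi(n^{-1}\ln\|s\|)$ for $s\neq0$, and $\chi_n(0)=0$. Define
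\begin{equation}
T_{i,n}=P_n\circ(\chi_nT_i)\circ P_n\quad\text{or}\quad T_{i,n}=\nabla\big((\chi_n\varphi_i)\circ P_n\big),
\end{equation}
the second formula being used in the variational case, with $T_i=\nabla\varphi_i$ and $\varphi_i(0)=0$. We have $\|\nabla\chi_n(s)\|\leq C/(n\|s\|)$ and $\|\nabla^2\chi_n(s)\|\leq C/(n\|s\|^2)$, while $\|T_is\|\leq\kappa\|s\|$ and $|\varphi_i(s)|\leq\kappa\|s\|^2/2$. Hence $T_{i,n}$ has Lipschitz constant $\kappa+O(1/n)$, and $T_{i,n}\to T_i$ pointwise. For large $n$, these maps are the reflected resolvents of a normalized system $\Sy_n$ whose restriction to $\ran P_n$ is of the type already treated. By \ref{ax:a}, $J_{\Phi(\Sy_n)}h=J_{\Sigma(\Sy_n)}h$. We conclude by the continuity of $\Phi$ and $\Sigma$.

\ref{t:2ii}$\Rightarrow$\ref{t:2iii}: Fix $n\geq1$. Call a subspace of $L^2(\mu)$ simple if it is spanned by the characteristic functions of finitely many disjoint sets of finite positive measure, each contained in one part of the partition. Since simple functions are dense, we can choose successively simple subspaces $\{0\}=\VV_0\subset\cdots\subset\VV_n$ such that the projectors $\Pi_j$ onto $\RR^d\oplus\VV_j$ satisfy
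\begin{equation}\label{e:tri}
\|(\Id-\Pi_{j+1})D\Pi_j\|\leq1/n\qquad(0\leq j<n).
\end{equation}
The operator $D_n=(1-1/n)\Pi_nD\Pi_n$ on $\RR^d\oplus\VV_n$ defines a saddle form $\Sigma_n$ of the required kind, which does not depend on any system.

Given $\Sy$ and $h$, set $\rho=\|h\|/(1-\kappa)$, $a_0=0$, and $(y_{j+1},a_{j+1})=\Pi_{j+1}D(h,\TT a_j)$ for $0\leq j<n$. Then $\|(h,\TT a_j)\|\leq\rho$. Since $\TT$ acts pointwise and $\TT0=0$, it maps $\VV_j\otimes\HH$ into itself. By \eqref{e:tri}, the point $(y_{j+1},a_{j+1})$ is thus within $2\rho/n$ of both $D(h,\TT a_j)$ and $D_n(h,\TT a_j)$. If $(y,a)$ solves \eqref{e:fix} for either $D$ or $D_n$, then
\begin{equation}
\|(y_{j+1},a_{j+1})-(y,a)\|\leq\kappa\|a_j-a\|+2\rho/n.
\end{equation}
Hence $y_n$ is within $\kappa^n\rho+2\rho/(n(1-\kappa))$ of both $R_{\Phi(\Sy)}h$ and $R_{\Sigma_n(\Sy)}h$. This gives \eqref{e:unif}.

\ref{t:2iii}$\Rightarrow$\ref{t:2i}: Each $\Sigma_n$ is continuous, and the bound \eqref{e:unif} is uniform over the systems.
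\end{proof}

\begin{remark}\label{r:1}
The following examples delimit the two theorems. In all of them $d=1$.
\begin{enumerate}
\item Skew couplings are needed in Theorem~\ref{t:1}\ref{t:1i}. The Douglas--Rachford rule $R_{\Phi(\Sy)}=R_{A_2}R_{A_1}$ is an operation. It sends two noncommuting positive definite matrices to a nonsymmetric one, so it is not a limit of symmetric forms.
\item Inverses are needed in Theorem~\ref{t:1}\ref{t:1ii}. On the operators $\alpha\Id$, with $\alpha>0$, a direct symmetric form acts by a nondecreasing function of $\alpha$, by \eqref{e:min}. Hence $A\mapsto A^{-1}$ is not a limit of such forms.
\item Axiom~\ref{ax:b} cannot be dropped. The rule which returns the normal cone operator of the closed unit ball satisfies \ref{ax:a} but not \ref{ax:b}.
\item Discontinuous operations exist. Let $R_{\Phi(A)}h$ be the weak limit of $n(R_A(h/n)-R_A0)$ along a free ultrafilter on $\NN$. This defines an operation which depends only on the behavior of $R_A$ near $0$.
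\item Normalization matters in Theorem~\ref{t:2}. The operation which sends $A$ to the constant operator $x\mapsto A0$ has no representation \eqref{e:fix} valid for all regular $A$. Indeed, the case $A=\Id$ forces the first diagonal entry of $D$ to be $1$, and then $y=h$ for every $A$.
\end{enumerate}
We obtain no bound on the size of the approximating forms, and we do not know an analogue of Theorem~\ref{t:2} for $K\neq\varnothing$.
\end{remark}

\section{Applications}\label{sec:4}

A property of saddle forms which is stable under limits holds for every operation. Here is a first instance.

\begin{corollary}\label{c:1}
Every operation satisfies \ref{ax:a} for all morphisms, isometric or not. In particular, $J_{\Phi(\Sy)}$ is linear if the operators $A_i$ are. If $K=\varnothing$, then $\Phi(\Sy)$ is unchanged when the scalar product is replaced by an equivalent one for which $\Sy$ is still regular.
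\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{t:1} and Proposition~\ref{p:1}\ref{p:1iii}. For the second, use the morphisms $(s,s')\mapsto\lambda s+s'$ from $\Sy\times\Sy$ to $\Sy$. For the third, use the identity map.
\end{proof}

\subsection{Application to operator splitting}

The inclusion \eqref{e:res} is an instance of the model of \cite{BC} in which the Lipschitzian coupling operator is $M$. The algorithms of that paper solve it using only the resolvents of the operators $A_i$ and evaluations of $L_k$ and $L_k^*$. Thus the resolvent of the output of any operation can be approximated to arbitrary accuracy by a fully split problem.

This extends to set-valued arguments when the operation is extended to them by regularization, as is done for the variational sum \cite{ABT}. For a system $\Sy$ and $t\in\zeroun$, let $\Sy_t$ be the regular system whose operators $A_{i,t}$ have reflected resolvents $tR_{A_i}$.

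\begin{corollary}\label{c:2}
Let $\Phi$ be an operation, let $\Sy$ be an arbitrary system, and let $B$ be a maximally monotone operator such that $J_{\Phi(\Sy_t)}\to J_B$ pointwise as $t\uparrow1$. For every compact set $X\subset\HH^d$ and every $\eta>0$, there is a direct saddle form $\Sigma$ such that $\sup_{h\in X}\|J_Bh-J_{\Sigma(\Sy)}h\|\leq\eta$.
\end{corollary}

\begin{proof}
The convergence is uniform on $X$. By Theorem~\ref{t:1}, it suffices to show that, for a direct form $\Sigma'$ with strictly positive weights, $\Sigma'(\Sy_t)=\Sigma(\Sy)$ for some direct form $\Sigma$. By \eqref{e:minty}, $z^*=A_{i,t}z$ if and only if there is $y\in\HH$ such that
\begin{equation}
\begin{bmatrix}z^*\\0\end{bmatrix}\in\frac1{1-t}\begin{bmatrix}1+t&-2t\\-2t&t(1+t)\end{bmatrix}\begin{bmatrix}z\\y\end{bmatrix}+\begin{bmatrix}0\\tA_iy\end{bmatrix}.
\end{equation}
This matrix is positive definite. For each $j$, introduce a variable $y_j$, add $\mu_j$ times the matrix to the coupling in the variables $(z_j,y_j)$, and give the weights $0$ and $t\mu_j$ to $z_j$ and $y_j$. This produces $\Sigma$.
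\end{proof}

Many splitting methods have been recognized, one at a time, as proximal point methods with a degenerate metric \cite{BCLN,EB}. The next result gives a general reason for this. A \emph{scheme} is a finite list of instructions which starts from $h\in\HH^d$, forms linear combinations with fixed coefficients, applies the operators $A_i$, $A_i^{-1}$, $J_{\gamma A_i}$, $L_k$, and $L_k^*$ any number of times, and returns a point $F_\Sy h\in\HH^d$.

\begin{corollary}\label{c:3}
Suppose that $F_\Sy$ is firmly nonexpansive for every regular system $\Sy$. Then $F$ is a limit, in the sense of \eqref{e:lim}, of the proximal steps $\Lambda^*\circ(\Lambda\Lambda^*+\sad)^{-1}\circ\Lambda$ of direct saddle forms. If $K=\varnothing$, then on normalized systems $F$ is the resolvent of one integral saddle form.
\end{corollary}

\begin{proof}
The operator $\Phi(\Sy)=F_\Sy^{-1}-\Id$ is maximally monotone. Every instruction respects embeddings and products, so $\Phi$ is an operation. Along a sequence as in Definition~\ref{d:4}, the operators $A_{i,n}^{\pm1}$ and $J_{\gamma A_{i,n}}$ are uniformly Lipschitzian and converge pointwise. Hence $\Phi$ is continuous if $K=\varnothing$. Apply Proposition~\ref{p:1}\ref{p:1i} and Theorems~\ref{t:1} and~\ref{t:2}.
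\end{proof}

\subsection{Application to convex analysis}

The usual rules for building convex functions turn out to be complete among the rules that respect products and embeddings.

\begin{corollary}\label{c:4}
Let $\Phi$ be a variational operation.
\begin{enumerate}
\item\label{c:4i} Let $\Sy$ be a gradient system and write $\Phi(\Sy)=\partial\psi$. Then $\prox_\psi$ can be approximated uniformly on compact sets by $\prox_g$, where
\begin{equation}
g\colon x\mapsto\min_{z\in\HH^n}\Big(\|V(x,z)\|^2+\sum_{j=1}^n\mu_jg_j(z_j)\Big),
\end{equation}
$V$ is a matrix of polynomials, $\mu_j>0$, and $g_j\in\{f_i,f_i^*\}_{i\in I}$. One formula can be chosen for any finite number of systems. If $\Phi$ is isotone, one can take $g_j\in\{f_i\}_{i\in I}$.
\item\label{c:4ii} Suppose that $K=\varnothing$ and that $\Phi$ is continuous. Then its restriction to normalized gradient systems extends to a continuous rule on all normalized systems which has maximally monotone values and satisfies \ref{ax:a} and \ref{ax:b}.
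\end{enumerate}
\end{corollary}

\begin{proof}
\ref{c:4i}: Combine Theorem~\ref{t:1}\ref{t:1ii}--\ref{t:1iii} with Proposition~\ref{p:1}\ref{p:1iv}.

\ref{c:4ii}: The integral form of Theorem~\ref{t:2} is defined on all normalized systems.
\end{proof}

Infimal convolution extends to monotone operators as the parallel sum, and the proximal average as the resolvent average \cite{BBMW}. Corollary~\ref{c:4}\ref{c:4ii} shows that, on normalized systems, every continuous variational operation has such a counterpart.

\appendix
\section{Appendix}\label{sec:A}

The first lemma recalls the extension theorems of Kirszbraun--Valentine \cite{Val} and of Wells \cite{Wel}; see also \cite{ALM}. The second of these is the interpolation condition used in performance estimation \cite{THG}.

\begin{lemma}\label{l:1}
Let $\KK$ be a real Hilbert space and let $r>0$.
\begin{enumerate}
\item\label{l:1i} Every $r$-Lipschitzian map from a subset of $\KK$ to $\KK$ has an $r$-Lipschitzian extension to $\KK$.
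\item\label{l:1ii} Let $X\subset\KK\times\RR\times\KK$. There is a differentiable function $\varphi\colon\KK\to\RR$ with an $r$-Lipschitzian gradient such that $\varphi(a)=\alpha$ and $\nabla\varphi(a)=a^*$ for every $(a,\alpha,a^*)\in X$ if and only if, for all $(a,\alpha,a^*)$ and $(b,\beta,b^*)$ in $X$,
\begin{equation}\label{e:wells}
\Gamma_r=\frac r4\|a-b\|^2-\frac1{4r}\|a^*-b^*\|^2-\Big|\alpha-\beta-\frac12\scal{a^*+b^*}{a-b}\Big|\geq0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:2}
Let $\CC$ be the commutant of a system on $\HH$, let $\zeta$ and $\theta$ be in $\HH^n$, let $\eta>0$, and let $e$ and $e'$ have norm at most $\eta$ in $\HH^m$. Suppose that
\begin{equation}\label{e:hyp}
\scal{N\zeta}{\theta}+\scal{Ne}{e'}\geq0
\end{equation}
for every self-adjoint monotone $N\in\CC$. Then there exist a coupling $M$ of order $n$ and $\zeta'\in\HH^n$ such that $\|\zeta'-\zeta\|\leq2\eta$ and $\|M\zeta'-\theta\|\leq3\eta$. If \eqref{e:hyp} holds for every monotone $N\in\CC$, then $M$ can be chosen symmetric.
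\end{lemma}

\begin{proof}
Set $a=(\zeta+\theta,e+e')$ and $b=(\zeta-\theta,e-e')$. The algebra $\CC$ is closed under adjoints. Taking $N=C^*C$ in \eqref{e:hyp} gives $\|Cb\|\leq\|Ca\|$ for every $C\in\CC$. Hence $Ca\mapsto Cb$ extends to a nonexpansive linear operator $D_0$ from $\VV=\overline{\CC a}$ to $\HH^{n+m}$. Both $\VV$ and $\VV^\perp$ are invariant under $\CC$, and $D_0$ commutes with $\CC$. Thus $D_1=D_0\circ\proj_\VV$ is nonexpansive, commutes with $\CC$, and maps $a$ to $b$.

Under the stronger hypothesis we choose $D_1$ differently, so that it is also self-adjoint. If $N\in\CC$ is skew, applying \eqref{e:hyp} to $\pm N$ gives $\scal{Na}{b}=0$. With $N=C_1^*C_2-C_2^*C_1$, this reads $\scal{D_0C_1a}{C_2a}=\scal{C_1a}{D_0C_2a}$. So $X=\proj_\VV D_0$ is self-adjoint on $\VV$. We now use Kre\u{\i}n's extension \cite{Kre}. Set $Y=(\Id-X^2)^{1/2}$. Since $\|\proj_{\VV^\perp}D_0v\|\leq\|Yv\|$, there is a unique nonexpansive linear $Z\colon\VV\to\VV^\perp$ which vanishes on $\ker Y$ and satisfies $\proj_{\VV^\perp}D_0=ZY$. The operators $X$, $Y$, and $Z$ commute with $\CC$. On $\VV\oplus\VV^\perp$, set
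\begin{equation}
D_1=\begin{bmatrix}\Id&0\\0&Z\end{bmatrix}\begin{bmatrix}X&Y\\Y&-X\end{bmatrix}\begin{bmatrix}\Id&0\\0&Z^*\end{bmatrix}.
\end{equation}
The middle factor is unitary. Hence $D_1$ is a self-adjoint nonexpansive extension of $D_0$ which commutes with $\CC$.

In either case, let $D$ be the compression of $D_1$ to $\HH^n$. Then $\|D(\zeta+\theta)-(\zeta-\theta)\|\leq\|e+e'\|\leq2\eta$. For $\rho\in\zeroun$ close to $1$, the point $\zeta'=(\Id+\rho D)(\zeta+\theta)/2$ thus satisfies $\|\zeta'-\zeta\|\leq2\eta$. The operator $M_0=(\Id-\rho D)(\Id+\rho D)^{-1}$ is monotone, commutes with $\CC$, and is self-adjoint if $D$ is. Moreover, $M_0\zeta'-\theta=\zeta-\zeta'$.

It remains to replace $M_0$ by a coupling. Write $M_0=V_0^*V_0+W_0-W_0^*$, where $V_0=((M_0+M_0^*)/2)^{1/2}$ and $W_0=(M_0-M_0^*)/4$. The entries of $V_0$ and $W_0$ commute with $\CC$. By von Neumann's bicommutant theorem, whose usual proof is valid over $\RR$, they are strong limits of nets of polynomials. If $V\to V_0$ and $W\to W_0$ strongly, then $(V^*V+W-W^*)\zeta'\to M_0\zeta'$ weakly. We take $W=0$ when $W_0=0$. The points $(V^*V+W-W^*)\zeta'$ form a convex set, with or without the constraint $W=0$, because $V$ may have any number of rows. So $M_0\zeta'$ lies in the norm closure of this set. Adding $\varepsilon\Id$ with $\varepsilon$ small gives a coupling $M$ such that $\|M\zeta'-M_0\zeta'\|\leq\eta$.
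\end{proof}

The ultraproduct of a family of Hilbert spaces along an ultrafilter $\mathscr U$ is the Hilbert space of classes $[a_\lambda]$ of bounded families, with norm $\lim_{\mathscr U}\|a_\lambda\|$. The next lemma is a variant of Loeb's construction \cite{Loeb}.

\begin{lemma}\label{l:3}
Let $(\Omega_\lambda,\mu_\lambda)$ be a family of finite sets with finite measures, and let $\mathcal X$ be the ultraproduct of the spaces $L^2(\mu_\lambda)$ along an ultrafilter $\mathscr U$. There exist a measure space $(\Omega,\mu)$ and a linear isometry $\iota\colon L^2(\mu)\to\mathcal X$ with the following property. For every Lipschitzian $T\colon\RR^m\to\RR^m$ with compact support in $\RR^m\smallsetminus\{0\}$ and every bounded family $a_\lambda\in L^2(\mu_\lambda;\RR^m)$,
\begin{equation}
[T\circ a_\lambda]=\iota\big(T\circ\iota^*[a_\lambda]\big).
\end{equation}
\end{lemma}

\begin{proof}
The families $X=(X_\lambda)$ of subsets $X_\lambda\subset\Omega_\lambda$ with $\sup_\lambda\mu_\lambda(X_\lambda)<\infty$ form a Boolean ring, on which $\mu(X)=\lim_{\mathscr U}\mu_\lambda(X_\lambda)$ is finitely additive. Stone's theorem identifies this ring with that of the compact open subsets of a locally compact space $\Omega$. By compactness, $\mu$ is countably additive on it, and we take its Carath\'eodory extension. The functions $1_X$ span a dense subspace of $L^2(\mu)$, so $1_X\mapsto[1_{X_\lambda}]$ extends to a linear isometry $\iota$. The implication
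\begin{equation}\label{e:calc}
[b_\lambda]=\iota b\quad\Rightarrow\quad[T\circ b_\lambda]=\iota(T\circ b)
\end{equation}
holds when $b$ is a finite combination of the functions $1_X$, because $T0=0$. It extends to every $b\in L^2(\mu;\RR^m)$, because $T$ is Lipschitzian.

Set $\rho=\sup_\lambda\|a_\lambda\|$. Let $a_{\lambda,n}$ equal $a_\lambda$ where $1/n\leq|a_\lambda|\leq n$, and $0$ elsewhere. Its support has measure at most $n^2\rho^2$. Cutting this annulus of $\RR^m$ into finitely many pieces of small diameter shows that $[a_{\lambda,n}]=\iota b_n$ for some $b_n\in L^2(\mu;\RR^m)$. The sequence $(b_n)$ is bounded and has orthogonal increments, so it converges strongly to some $b$. For every $X$ in the ring,
\begin{equation}
\int_{X_\lambda}|a_\lambda-a_{\lambda,n}|\,d\mu_\lambda\leq\frac{\mu_\lambda(X_\lambda)+\rho^2}{n}.
\end{equation}
Hence $b$ and $\iota^*[a_\lambda]$ have the same integral over every such $X$, and they are equal. Finally, once $T$ vanishes on the ball of radius $1/n$, Chebyshev's inequality gives $\|T\circ a_\lambda-T\circ a_{\lambda,n}\|\leq\|T\|_\infty\rho/n$. By \eqref{e:calc}, $[T\circ a_\lambda]=\lim_n\iota(T\circ b_n)=\iota(T\circ b)$.
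\end{proof}

\end{document}
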